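# Differencing Out Mixed Memberships in Network Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions on network data must account for unobserved traits of the nodes. Jin, Ke and Luo proposed a gravity model in which the mean of the edge between nodes $i$ and $j$ is $\theta_i\theta_j\exp(z_{ij}'\gamma)(\pi_i'P\pi_j)^\beta$, where $\theta_i$ is a degree parameter and $\pi_i$ is a mixed membership vector. Degree parameters can be differenced out. We ask whether memberships can be too, so that $\gamma$ can be learned from $M$ independent networks of a fixed size $n$. The answer depends on the arithmetic of $\beta$. For binary networks, $\gamma$ is identified at some fixed size if and only if $\beta$ is an integer. For Poisson counts, it is root-$M$ estimable if and only if $\beta$ is rational and $n$ reaches an explicit threshold. Both results follow from a classification of all analytic links: memberships can be differenced out exactly when the link is a rational function (binary edges) or an algebraic function (counts). For non-integer $\beta$ and a benchmark design, the identified set has diameter $\exp(-e^{\Theta(n)})$.

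## 1 Introduction

Many network data sets consist of a large number of small networks, such as friendships within classrooms or transfers within villages. A common goal is to measure how an observed covariate $z_{ij}$ affects the edge $X_{ij}$. The difficulty is that nodes have unobserved traits, which may be correlated with the covariates and cannot be estimated accurately in a small network.

One approach in econometrics is to *eliminate* these traits. One looks for a *moment function*: a nonzero statistic whose mean at the true coefficient is zero, whatever the traits are. This is the functional differencing of Bonhomme (2012), extended to networks by Bonhomme and Dano (2023). For additive node effects, Graham (2017) and Jochmans (2017) used configurations of four nodes, and Chen and Wu (2026) used five nodes in a model with nontransferable utility. Elimination is not always possible. Chamberlain (2010) showed that in two-period binary panels with bounded covariates, only the logistic link gives identification. More links work in longer panels (Davezies, D'Haultfœuille and Mugnier, 2023).

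A second approach is to *estimate* the traits, which may then interact. Jin, Ke and Luo (2024) did so for the Degree-Corrected Mixed-Membership (DCMM) model. Inference with interacting traits is available for large dense networks (Chen, Fernández-Val and Weidner, 2021) and for degrees growing polynomially (Li et al., 2023). Higher-order orthogonalization tolerates slowly converging estimates of the traits (Bonhomme, Jochmans and Weidner, 2024). All these results need the information per node to grow.

The two approaches meet in Example 3 of Jin, Ke and Luo (2024), which adds a DCMM term to the gravity regression. Its undirected version is

$$\mathbb E[X_{ij}]=\theta_i\theta_j\exp(z_{ij}'\gamma)\,(\pi_i'P\pi_j)^\beta. \tag{1}$$

Here $\pi_i$ is a probability vector over $K$ communities and $P$ is a $K\times K$ matrix. The exponent $\beta$ enters as the regression coefficient of $\ln(\pi_i'P\pi_j)$, and $\beta=1$ gives DCMM with covariates. We ask: *for which $\beta$ can the memberships be eliminated?* To our knowledge this question has not been considered.

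### 1.1 A motivating example: Two communities and six nodes

Let $K=2$. Form the $3\times3$ matrix $Y$ with entries $Y_{ij}=X_{ij}e^{-z_{ij}'\gamma}$, for $i\in\{1,2,3\}$ and $j\in\{4,5,6\}$. Given the traits, its entries are independent.

If $\beta=1$, then $\mathbb E[Y]$ has rank at most two, so $\det(Y)$ is a moment function.

If $\beta=-1$, the entrywise reciprocal of $\mathbb E[Y]$ has rank at most two. Clearing denominators in its determinant gives the moment function $\sum_\sigma\mathrm{sgn}(\sigma)\prod_{(i,j):j\ne\sigma(i)}Y_{ij}$, where $\sigma$ runs over matchings of rows to columns.

If $\beta=1/2$, the entrywise square of $\mathbb E[Y]$ has rank at most two. For Poisson counts we can use $\det[X_{ij}(X_{ij}-1)e^{-2z_{ij}'\gamma}]$.

The last statistic is identically zero for binary edges, and no similar device suggests itself for $\beta=\sqrt2$. One might hope that a larger network helps, since there are $2^{n(n-1)/2}$ binary networks and only $2n$ latent parameters. We show that it does not.

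### 1.2 Main results and contributions

We replace $u^\beta$ by an arbitrary analytic link $f(u)$ and obtain three results.

First, we classify the links. A moment function exists at some network size if and only if $f$ is a rational function (binary edges) or an algebraic function (counts).

Second, we show that this classification decides what can be learned from $M$ networks of size $n$. Table 1 gives the outcome for Model (1). In it, $n_K$ is the smallest $n>K$ with $(n-K)^2>n+K$; for example, $n_2=5$, $n_3=7$ and $n_4=8$.

*Table 1: Estimation of $\gamma$ in Model (1), for $K\ge2$ and known $\beta\neq0$.*

| | $\beta$ an integer | $\beta$ rational, not an integer | $\beta$ irrational |
|---|---|---|---|
| Binary edges | root-$M$ for large fixed $n$ | not identified for any $n$ | not identified for any $n$ |
| Counts, $n\ge n_K$ | root-$M$ | root-$M$ | identified, but not root-$M$ |

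Third, we measure the failure of identification. In a benchmark design, we bound the diameter of the identified set from above and below by quantities that are doubly exponentially small in $n$.

### 1.3 Applications in network econometrics

**Example 1** (*Latent space models*). Suppose $\mathbb P(X_{ij}=1)=F(z_{ij}'\gamma+c_i+c_j+u_iu_j)$, with $F$ logistic or Gaussian. Without the term $u_iu_j$, the logistic model has moment functions on four nodes. With it, neither model has one at any size (Remark 2). The same is true of the Poisson factor model with the exponential link.

**Example 2** (*Subgraph counts*). A single large network is often summarized by the frequencies of small subgraphs. For a rational link, the limits of finitely many such frequencies determine the effect of discrete nodal covariates. For any other analytic link they typically do not (Remark 3).

**Example 3** (*Exact tests*). Consider a test of $\gamma=\gamma_0$ from one network, whose null rejection probability is the same for all values of the traits. Unless the test is constant, subtracting its level gives a moment function. So for binary edges and non-integer $\beta$, every such test ignores the data.

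Section 2 introduces the model and the estimator. Section 3 states the theoretical results, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 A differencing method for mixed memberships

### 2.1 The model

Index the $D=n(n-1)/2$ pairs of nodes by $e=\{i,j\}$. Let $z=(z_e)$ collect the covariates $z_e\in\mathbb R^p$, and let $\eta=(\theta_i,\pi_i)_{i\le n}$ collect the traits. Each $\pi_i$ lies in the standard simplex of $\mathbb R^K$. Each $\theta_i$ lies in $[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. Given $(z,\eta)$, the edges are independent with means

$$\lambda_{ij}=e^{z_{ij}'\gamma}\,\Omega_{ij},\qquad \Omega_{ij}=\theta_i\theta_jf(\pi_i'P\pi_j). \tag{2}$$

They are Bernoulli in the *binary model* and Poisson in the *count model*. The link $f$ is known, and we call $f(u)=u^\beta$ with $\beta\ne0$ a *power link*.

We observe $M$ independent copies of $(X,z)$. As usual with fixed effects, the analyst places no restriction on the law of $\eta$ given $z$. Let $\Gamma$ be the parameter space of $\gamma$. The *identified set* $\Gamma_n$ consists of those $\tilde\gamma\in\Gamma$ that reproduce the law of $(X,z)$ for some conditional law of $\eta$.

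We treat $P$ as known, which strengthens the negative results. For power links the positive results do not need this (Remark 1). The following condition is in force throughout.

**Assumption 1.** $K\ge2$. The matrix $P$ is symmetric and non-singular, with unit diagonal and entries in a compact interval $J\subset(0,\infty)$. The link $f$ is positive and real-analytic on $J$. The covariates are bounded, $\Gamma$ is compact, and $\gamma$ is interior to $\Gamma$. In the binary model, $\lambda_{ij}<1$ for all parameter values.

### 2.2 Polynomial relations among the edge means

For $x\in\mathbb N^D$, write $y^x=\prod_ey_e^{x_e}$ and $z(x)=\sum_ex_ez_e$. We identify a simple graph with its indicator vector in $\{0,1\}^D$.

A *relation* is a polynomial $Q(y)=\sum_xc_xy^x$ such that $Q(\Omega)=0$ for all $\eta$. For a finite set $A\subset\mathbb N$, let $\mathcal I_n(A)$ be the space of relations whose exponents $x_e$ all lie in $A$. The relations in $\mathcal I_n(\{0,1\})$ are called multilinear. Define

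$$\widehat Q(X,z;\tilde\gamma)=\sum_xc_x\,e^{-\tilde\gamma'z(x)}\prod_eX_e(X_e-1)\cdots(X_e-x_e+1).$$

For $a\in\mathbb R^D$, let $T_aQ(y)=Q((e^{a_e}y_e)_e)$ and $Z_aQ=\frac{d}{ds}T_{sa}Q\big|_{s=0}$. In the count model, and for multilinear $Q$ in the binary model,

$$\mathbb E[\widehat Q(X,z;\tilde\gamma)\mid z,\eta]=T_aQ(\Omega),\qquad a_e=z_e'(\gamma-\tilde\gamma). \tag{3}$$

For given $(z,\gamma)$, a moment function is a nonzero $h(X)$ with $\mathbb E[h(X)\mid z,\eta]=0$ for all $\eta$.

**Lemma 2.1** (Moment functions and relations). *A moment function exists if and only if there is a nonzero relation, which must be multilinear in the binary model. If there is none, every $h$ with mean zero for almost every $\eta$ is identically zero.*

A relation is useful only if it fails at a wrong coefficient. Call $a\in\mathbb R^D$ *additive* if $a_{ij}=a_i+a_j$ for some $a_1,\ldots,a_n$. Additive arrays are absorbed by the degree parameters. The next lemma says that the relations detect every other array.

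**Lemma 2.2** (What the relations detect). *Suppose $\mathcal I=\mathcal I_n(A)\ne\{0\}$. Then $n\ge4$, and each of the inclusions $T_a\mathcal I\subset\mathcal I$ and $Z_a\mathcal I\subset\mathcal I$ holds if and only if $a$ is additive.*

**Lemma 2.3** (Power links). *Let $f(u)=u^\beta$, where $\beta=\beta_1/\beta_2$ for integers $\beta_1\neq0$ and $\beta_2>0$. If $A$ consists of multiples of $\beta_2$, then $\mathcal I_n(A)$ does not depend on $P$.*

### 2.3 The estimator of $\gamma$

In the binary model take $A=\{0,1\}$. In the count model take $A=A_0+A_0$, where $A_0$ is any finite set with $\mathcal I_n(A_0)\neq\{0\}$. Let $\psi_1,\psi_2,\ldots$ list the monomials in the entries of $z$, scaled to be bounded by one.

*Differencing estimator.* Input: the networks $(X^{(t)},z^{(t)})$, $1\le t\le M$. Output: $\hat\gamma$.

- *Relation step.* Find a basis $Q_1,\ldots,Q_s$ of $\mathcal I_n(A)$. This space is the null space of the Gram matrix of $\{\Omega^x:x\in A^D\}$ under the uniform law of $\eta$.
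- *Moment step.* Form $\bar h_{kl}(\tilde\gamma)=2^{-k}M^{-1}\sum_t\psi_k(z^{(t)})\,\widehat Q_l(X^{(t)},z^{(t)};\tilde\gamma)$.
- *Fitting step.* Let $\hat\gamma$ minimize $\sum_{k,l}\bar h_{kl}(\tilde\gamma)^2$ over $\Gamma$.

**Remark 1** (*Unknown $P$*). For a power link with rational $\beta$, the set $A_0$ can be chosen among the multiples of $\beta_2$ (Appendix B.3). By Lemma 2.3, the estimator then does not use $P$. Its moment conditions remain valid even if $P$ changes from one network to the next.

## 3 Theoretical properties

We impose two conditions on the population that generates the data. They do not restrict the alternatives allowed in the definition of $\Gamma_n$.

**Assumption 2.** The triples $(w_i,\theta_i,\pi_i)$ are i.i.d., and $z_{ij}=\zeta(w_i,w_j,\omega_{ij})$. Here $\zeta$ is symmetric in its first two arguments, and the $\omega_{ij}$ are i.i.d. and independent of the triples. Given $w_i$, the law of $(\theta_i,\pi_i)$ is at least $c_0$ times the uniform law, for a constant $c_0>0$.

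This allows the traits to be correlated with the covariates through the attributes $w_i$. It also allows a positive fraction of pure nodes.

**Assumption 3.** For every $v\ne0$, $\mathbb P\{v'(z_{13}+z_{24}-z_{14}-z_{23})\ne0\}>0$.

This says that no combination of the covariates is additive. It is needed even in the gravity model without communities.

### 3.1 The links that admit moment functions

Recall that $f$ is *algebraic of degree at most $m$* if $\sum_{k=0}^m\alpha_k(u)f(u)^k\equiv0$ for polynomials $\alpha_k$ that are not all zero. The case $m=1$ gives the rational functions.

**Theorem 3.1** (Classification of links). *Under Assumption 1, a moment function exists for some $n$ if and only if*

*(a) $f$ is a rational function, in the binary model;*

*(b) $f$ is an algebraic function, in the count model.*

*In these cases, for every large $n$, one moment function serves all $P$.*

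**Theorem 3.2** (Network size for power links). *Let Assumption 1 hold with $f(u)=u^\beta$, $\beta\ne0$.*

*(a) In the binary model, a moment function exists for some $n$ if and only if $\beta$ is an integer. The smallest such $n$ satisfies $2+\log_2|\beta|<n\le C_K\log(1+|\beta|)$, where $C_K$ depends only on $K$.*

*(b) In the count model, a moment function exists on $n$ nodes if and only if $\beta$ is rational and $n\ge n_K$.*

For a positive integer $\beta$, determinants as in Section 1.1 need a number of nodes of order $\beta^{K-1}$. Part (a) shows that a logarithmic number is enough. The threshold in part (b) is Ledermann's bound from factor analysis; see Drton, Sturmfels and Sullivant (2007).

**Remark 2** (*Other binary models*). The necessity proof in the binary model holds $\theta_i$ fixed and allows a different non-rational function for each pair (Lemma B.1). Taking these functions to be $t\mapsto F(z_{ij}'\gamma+t)$ proves the claim on binary models in Example 1.

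### 3.2 Identification in binary networks

**Theorem 3.3** (Binary networks). *Consider the binary model under Assumptions 1–3.*

*(a) If $f$ is rational, there is a finite $n_1$ such that for every $n\ge n_1$, $\Gamma_n=\{\gamma\}$ and $\sqrt M(\hat\gamma-\gamma)$ converges to a centered normal law.*

*(b) If $f$ is not rational, then for every $n$, the set $\Gamma_n$ contains a neighborhood of $\gamma$.*

*(c) Suppose $f$ is not rational, $w_i$ takes finitely many values, and $z_{ij}=\zeta(w_i,w_j)$. Let $\mathcal N$ be the set of conditional laws of $(\theta_i,\pi_i)$ given $w_i$ that satisfy Assumption 2 for some $c_0$, with the total variation metric. Fix $n$. For all laws in an open dense subset of $\mathcal N$, every $\tilde\gamma$ near $\gamma$ reproduces the law of $(X,w)$ with i.i.d. nodes.*

In general $n_1$ depends on the population. For a power link with a positive integer $\beta$, the proof gives an $n_1$ that depends only on $(K,\beta)$.

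**Remark 3** (*One large network*). In a growing network with i.i.d. nodes, the frequencies of $w$-labeled subgraphs on $n$ nodes converge to the law of an $n$-node network. Parts (a) and (c) therefore give Example 2. They do not rule out consistent methods that use the whole network.

We next study the size of $\Gamma_n$ when identification fails. As a benchmark we take a covariate that happens to be independent of the traits, although the analyst does not assume this.

**Theorem 3.4** (Size of the identified set). *Consider the binary model under Assumptions 1–2, with $f(u)=u^\beta$ and $\beta$ not an integer. Let the $z_{ij}$ be i.i.d. Bernoulli$(1/2)$ and independent of $\eta$. There are constants $c,C>0$ such that, for all large $n$,*

$$\exp(-e^{Cn})\le\mathrm{diam}(\Gamma_n)\le\exp(-e^{cn}).$$

*The upper bound holds for every link in Assumption 1, and also when $P$ is unknown.*

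The upper bound has a simple source. A network of size $n$ carries an exact relation for every polynomial link of degree up to $e^{cn}$. Polynomials of that degree approximate an analytic link with doubly exponential accuracy.

### 3.3 Information in count networks

**Theorem 3.5** (Count networks). *Consider the count model under Assumptions 1–3, and fix $n$.*

*(a) If a moment function exists on $n$ nodes, then $\Gamma_n=\{\gamma\}$ and $\sqrt M(\hat\gamma-\gamma)$ converges to a centered normal law.*

*(b) If none exists, then for all $L,\epsilon>0$,*

$$\liminf_{M\to\infty}\ \inf_{\check\gamma}\ \sup\ \mathbb P\big(\sqrt M\|\check\gamma-\tilde\gamma\|\ge L\big)\ge\tfrac12.$$

*The infimum is over all estimators. The supremum is over coefficients $\tilde\gamma$ within $\epsilon$ of $\gamma$, and over conditional laws of $\eta$ whose density relative to the true one is within $\epsilon$ of $1$.*

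*(c) For every power link and $n\ge n_K$, we have $\Gamma_n=\{\gamma\}$, even if $P$ is unknown.*

Theorems 3.2, 3.3 and 3.5 together give Table 1.

**Remark 4** (*Comparison with Chamberlain's theorem*). The passage from the absence of moment functions to non-identification and zero information follows the ideas of Chamberlain (2010) and Bonhomme (2012). The new step is to determine the links, at all network sizes, when the traits interact. The answer differs from the additive case: the logistic link fails, while the linear link of DCMM succeeds.

**Remark 5** (*Other earlier ideas*). Honoré and Weidner (2020) obtain moment functions for dynamic logit panels by counting dimensions. Dhaene and Weidner (2023) use approximate moment functions when exact ones are missing. Replacing an edge by paths (Appendix C) is the connector idea of Lovász and Szegedy (2009). Theorem 3.3(c) is modeled on the independence of connected subgraph densities, due to Erdős, Lovász and Spencer (1979).

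## 4 Discussion

We have determined when mixed memberships can be removed from a dyadic regression without being estimated. In Model (1), this happens only for a countable set of exponents, which includes DCMM itself. At almost every $\beta$, binary networks of a fixed size do not identify $\gamma$, and count networks do not permit a root-$M$ estimator. These negative results apply all the more when $\beta$ is unknown.

Several questions remain open. We have not found the exact rate for counts with irrational $\beta$, and we do not know whether it depends on how well $\beta$ is approximated by rationals. The constants in Theorem 3.4 do not match, and that theorem does not say how many networks are needed to approach the identified set. Finally, the relation step takes time exponential in $D$. The estimator shows what is statistically possible, and we have not studied it numerically.

## References

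Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S. and Dano, K. (2023). Functional differencing in networks. arXiv:2307.11484.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica* 78.

Chen, H. and Wu, Z. (2026). Moment restrictions for dyadic network formation models with nontransferable utility. arXiv:2609.12545.

Chen, M., Fernández-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics* 220.

Davezies, L., D'Haultfœuille, X. and Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. *Quantitative Economics* 14.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. *SERIEs* 14.

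Drton, M., Sturmfels, B. and Sullivant, S. (2007). Algebraic factor analysis: Tetrads, pentads and beyond. *Probability Theory and Related Fields* 138.

Erdős, P., Lovász, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*. Academic Press.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85.

Honoré, B. E. and Weidner, M. (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. *Journal of Econometrics* 239. arXiv:1708.07852.

Jochmans, K. (2017). Two-way models for gravity. *Review of Economics and Statistics* 99.

Li, J., Wu, S., Cui, C., Xu, G. and Zhu, J. (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.

Lovász, L. and Szegedy, B. (2009). Contractors and connectors of graph algebras. *Journal of Graph Theory* 60.

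van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Relations and Moment Functions

In the appendices, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Under Assumption 2, conditioning first on $(w,\omega)$ shows that

$$\text{the law of }\eta\text{ given }z\text{ is at least }c_0^n\text{ times the uniform law.} \tag{4}$$

### A.1 Proof of Lemma 2.1

If $Q$ is a nonzero relation of the required type, then $\widehat Q(\cdot,z;\gamma)$ has mean zero by (3). It is nonzero because products of falling factorials are linearly independent.

Conversely, let $h\ne0$ have mean zero for almost every $\eta$. In the binary model, this mean is a multilinear polynomial in $\lambda$ that agrees with $h$ on $\{0,1\}^D$. Substituting $\lambda_e=e^{z_e'\gamma}\Omega_e$ gives a nonzero multilinear relation.

In the count model, the series

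$$\sum_x\frac{h(x)\,e^{\gamma'z(x)}}{\prod_ex_e!}\,\Omega^x$$

converges absolutely to zero for almost every $\eta$. For almost every $(\pi_1,\ldots,\pi_n)$, it is a power series in $(\theta_1,\ldots,\theta_n)$ that vanishes almost everywhere on a box, so its coefficients vanish. Each coefficient collects the finitely many $x$ with one degree sequence. By continuity, the partial sum over each degree sequence is a relation. At least one of these is nonzero. ∎

### A.2 Proof of Lemma 2.2

Let $\mathcal G=\{a:T_a\mathcal I\subset\mathcal I\}$. On polynomials with exponents in $A$, the operators $T_a$ and $Z_a$ are diagonal, with eigenvalues $e^{a'x}$ and $a'x$. By interpolation, $T_{sa}$ (for real $s$) and $Z_a$ are polynomials in $T_a$, and $T_a$ is a polynomial in $Z_a$. So the two inclusions are equivalent, and $\mathcal G$ is a linear subspace.

The space $\mathcal G$ is invariant under permutations of the nodes. It contains the additive arrays, because a relation is polynomial in $\theta$ and thus holds for all $\theta$.

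Also, $\mathcal G\ne\mathbb R^D$. Otherwise choose $a\in\mathcal G$ with all the values $a'x$ distinct. A polynomial in $T_a$ then extracts a single monomial from a nonzero relation, which is impossible since $\Omega^x>0$. As every array is additive when $n\le3$, we get $n\ge4$.

Define a *tetrad array* to be one with entries $1,1,-1,-1$ at the pairs $ik,jl,il,jk$ of four distinct nodes, and zero elsewhere. An array orthogonal to all tetrad arrays is additive, with $a_i=(a_{ij}+a_{ik}-a_{jk})/2$. So the additive and tetrad arrays together span $\mathbb R^D$.

Suppose $a\in\mathcal G$ is not additive, say $a_{13}+a_{24}-a_{14}-a_{23}\ne0$. Antisymmetrizing $a$ under the transpositions $(12)$ and $(34)$ gives a nonzero multiple of a tetrad array. Then $\mathcal G$ contains all tetrad arrays and equals $\mathbb R^D$, a contradiction. ∎

### A.3 Proof of Lemma 2.3

Put $\xi_i=\theta_i^{1/\beta}\pi_i$, which ranges over a subset of $\mathbb R^K$ with nonempty interior. Then $\Omega_{ij}^{\beta_2}=(\xi_i'P\xi_j)^{\beta_1}$. A relation in $\mathcal I_n(A)$ is therefore an identity between rational functions of the $\xi_i$, and it remains valid for complex $\xi_i$. Any two non-singular symmetric $K\times K$ matrices are congruent over $\mathbb C$, which gives the claim. ∎

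## B Existence of Relations

### B.1 Two lemmas

**Lemma B.1** (Independence). *For each pair $e$, let $\phi_e$ be analytic on $[-1,1]$ and not algebraic of degree at most $m$. Then the functions $\prod_{i<j}\phi_{ij}(u_iu_j)^{x_{ij}}$, for $x\in\{0,\ldots,m\}^D$, are linearly independent on $[-1,1]^n$.*

*Proof.* We first treat the edges at one node. We claim that for any $r$ such functions $\phi_1,\ldots,\phi_r$, there is $u\in[-1,1]^r$ for which

$$t\mapsto\prod_{j\le r}\phi_j(u_jt)^{x_j},\qquad x\in\{0,\ldots,m\}^r,\qquad\text{are linearly independent.} \tag{5}$$

This is trivial for $r=0$. Suppose it holds for $r-1$ at $(u_1,\ldots,u_{r-1})$, and let $E$ be the span of those products. By analyticity, $E$ has a basis $g_l(t)=t^{k_l}(1+O(t))$ with distinct integers $k_l$.

At the point $(\epsilon u_1,\ldots,\epsilon u_{r-1},1)$, the $(m+1)^r$ functions in (5) have the same span as the $(m+1)^r$ functions

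$$\epsilon^{-k_l}g_l(\epsilon t)\,\phi_r(t)^k,\qquad 0\le k\le m.$$

As $\epsilon\to0$, these converge uniformly to $t^{k_l}\phi_r(t)^k$. The limits are linearly independent by the hypothesis on $\phi_r$. So (5) holds for small $\epsilon$, which proves the claim. The Gram determinant of the functions in (5) is analytic in $u$, so (5) in fact holds on a dense set.

We now use induction on $n$. Write a vanishing linear combination as $\sum_xQ_x\prod_{j<n}\phi_{jn}(u_ju_n)^{x_j}$, where each $Q_x$ is a combination of the same kind on the first $n-1$ nodes. By (5), every $Q_x$ vanishes on a dense set, and hence everywhere. By induction all its coefficients are zero. ∎

**Lemma B.2** (Counting). *Let $g$ be continuous on $J$, with $\sum_{k=0}^m\alpha_k(u)g(u)^k\equiv0$ for polynomials of degree at most $\delta$, where $m,\delta\ge1$ and $\alpha_m\ne0$. Suppose*

$$D\log(1+1/m)>n\log(mn)+(nK+K^2)\log(\delta n^2). \tag{6}$$

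*Then some nonzero $Q$, of degree at most $m$ in each variable, is a relation for the link $g$ and for every $P$ in Assumption 1.*

*Proof.* Write $U_{ij}=\pi_i'P\pi_j$. Consider the $(m+1)^D$ functions

$$\prod_e\alpha_m(U_e)\,g(U_e)^{x_e},\qquad x\in\{0,\ldots,m\}^D.$$

The equation for $g$ removes every $m$th power. So each function is a combination of the $m^D$ products $\prod_eg(U_e)^{y_e}$ with all $y_e<m$. The coefficients are polynomials in the $nK+K^2$ entries of $(\pi_1,\ldots,\pi_n,P)$, of degree at most $\delta D$ in each. All the functions therefore lie in a space of dimension at most $m^D(\delta n^2)^{nK+K^2}$.

At least $(m+1)^D/(mn)^n$ of the vectors $x$ share a degree sequence. By (6), the corresponding functions are linearly dependent. For each $P$, the common factor $\prod_e\alpha_m(U_e)$ is nonzero on a dense set of memberships, so it can be cancelled. The common degree sequence lets us restore the factors $\theta_i\theta_j$. ∎

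### B.2 Proof of Theorem 3.1

Condition (6) holds for all large $n$. So sufficiency and the last claim follow from Lemmas 2.1 and B.2.

For necessity, note that $P$ is non-singular with unit diagonal, so some entry $\rho=P_{kl}$ differs from $1$. Set $\theta_i=\theta_+$, and let $\pi_i$ put weights $(1\pm u_i)/2$ on communities $k$ and $l$. Then

$$\pi_i'P\pi_j=\frac{1+\rho}2(1+bu_iu_j),\qquad b=\frac{1-\rho}{1+\rho},\qquad0<|b|<1. \tag{7}$$

If $f$ is not algebraic of degree at most $m$, neither is $\phi(t)=f\big(\frac{1+\rho}2(1+bt)\big)$, by analyticity. Lemma B.1 then excludes nonzero relations of degree at most $m$ in each variable. Take $m=1$ in the binary model and all $m$ in the count model, and apply Lemma 2.1. ∎

### B.3 Proof of Theorem 3.2

The function $u^\beta$ is rational exactly when $\beta$ is an integer, and algebraic exactly when $\beta$ is rational. It remains to prove the claims on $n$.

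Consider (a). The upper bound follows from (6) with $m=1$ and $\delta=|\beta|$.

For the lower bound, suppose $|\beta|\ge2^{n-2}$. By the last part of the proof of Lemma B.1, it suffices to prove (5) for $\phi(t)=(1+bt)^\beta$, $m=1$ and $r\le n-1$. In the induction step, $E$ is a space of rational functions of dimension $2^{r-1}\le|\beta|$. Choose $u_r\ne0$ so that $t_0=-1/(bu_r)$ is neither a pole of $E$ nor a zero of its Wronskian. Every nonzero element of $E$ then vanishes at $t_0$ to order less than $\dim E$.

A dependence would read $g_0+g_1(1+bu_rt)^\beta=0$ with nonzero $g_0,g_1\in E$. It forces one of $g_0,g_1$ to vanish at $t_0$ to order at least $|\beta|$, which is impossible.

Consider (b). We use Theorem 2 of Drton, Sturmfels and Sullivant (2007). It states that for $n>K$, the covariance matrices of the $K$-factor model on $n$ variables form a set of dimension $n+\min\{nK-K(K-1)/2,\,D\}$. Equivalently, the Jacobian of $(\xi_i)\mapsto(\xi_i'\xi_j)_{i<j}$ has generic rank $\min\{nK-K(K-1)/2,\,D\}$. For $n\le K$ the generic rank is clearly $D$. By congruence over $\mathbb C$, the same holds for $(\xi_i'P\xi_j)_{i<j}$. The rank is below $D$ exactly when $n\ge n_K$.

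Recall from Appendix A.3 that $\Omega_{ij}=(\xi_i'P\xi_j)^\beta$. If $n<n_K$, the values of $\Omega$ contain an open set, so there is no nonzero relation. If $n\ge n_K$ and $\beta=\beta_1/\beta_2$, the $D$ rational functions $(\xi_i'P\xi_j)^{\beta_1}$ are algebraically dependent by the Jacobian criterion. This gives a relation in the variables $\Omega_e^{\beta_2}$. ∎

## C Analysis of the Estimator

### C.1 Proofs of Theorems 3.3(a) and 3.5(a)

In the count model put $n_0=n$. In the binary model put $A_0=\{0,1\}$, and let $n_0$ be the smallest size with $\mathcal I_{n_0}(A_0)\ne\{0\}$.

Write $\gamma-\tilde\gamma=rv$, with $\|v\|=1$ and $0\le r\le\mathrm{diam}(\Gamma)$, and put $a_e=z_e'v$. For a relation $Q$, define

$$Q_{r,v}=r^{-1}T_{ra}Q(\Omega)\quad(r>0),\qquad Q_{0,v}=Z_aQ(\Omega).$$

This random variable is bounded. It is continuous in $(r,v)$ because $Q(\Omega)=0$.

*Step 1: Some relation is violated.* Fix $(r,v)$. By Assumption 3, $a$ is not additive with positive probability. By Lemma 2.2 and (4), some element $Q$ of a fixed basis of $\mathcal I_{n_0}(A_0)$ has $\mathbb E[Q_{r,v}^2]>0$. Expand one factor as $Q_{r,v}=\sum_xc_x(z)\Omega^x$, where the $c_x$ are bounded. Then for some $x$ with entries in $A_0$,

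$$\mathbb E[Q_{r,v}\,c_x(z)\,\Omega^x]\ne0. \tag{8}$$

*Step 2: The violation survives averaging over the traits.* In the count model, let $R(y)=Q(y)y^x$, which lies in $\mathcal I_n(A_0+A_0)$. Since $R_{r,v}=e^{ra'x}Q_{r,v}\Omega^x$, (8) shows that $\mathbb E[R_{r,v}\mid z]$ is not almost surely zero.

In the binary model, $Q(y)y^x$ need not be multilinear, so we replace the edges of $x$ by paths. View $\Omega$ as a bounded symmetric kernel on the probability space of one node's traits. Let $\Omega^{(\ell)}$ be the kernel of the $\ell$th power of its integral operator. By the spectral theorem, $\Omega$ is an $L^2$ limit of linear combinations of the $\Omega^{(\ell)}$ with $\ell\ge2$. Indeed, one may apply the polynomials $s\{1-(1-s^2/C^2)^k\}$ to the operator and let $k\to\infty$.

All factors in (8) are bounded. We can therefore replace the factors $\Omega_e$ of $\Omega^x$, one at a time, by factors $\Omega_e^{(\ell_e)}$ with $\ell_e\ge2$, keeping the expectation nonzero.

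Let $H$ be the graph obtained from $x$ by replacing each edge $e$ with a path through $\ell_e-1$ new nodes. Since the nodes are i.i.d., integrating out the new nodes gives

$$\mathbb E[Q_{r,v}\,c_x(z)\,\Omega^H]\ne0.$$

The graph $H$ has no edge among the first $n_0$ nodes. So $R(y)=Q(y)y^H$ is a multilinear relation on a larger network, and again $\mathbb E[R_{r,v}\mid z]$ is not almost surely zero.

For a power link with a positive integer $\beta$, the kernel has rank at most $k=\binom{K+\beta-1}{\beta}$. It is then a linear combination of $\Omega^{(2)},\ldots,\Omega^{(k+1)}$, so $n_0+k\binom{n_0}2$ nodes always suffice.

*Step 3: Finitely many moments suffice.* Since $z$ is bounded, some monomial $\psi$ in $z$ has $\mathbb E[\psi(z)R_{r,v}]\ne0$. By continuity this persists near $(r,v)$. By compactness, finitely many pairs $(R,\psi)$ cover all $(r,v)$. In the binary model, let $n_1$ be the largest network size they use. A relation remains a relation when nodes are added.

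View $\bar h(\tilde\gamma)=(\bar h_{kl}(\tilde\gamma))$ as an element of $\ell^2$, with mean $\mu(\tilde\gamma)$. By (3) and the above, for the given $n$ there is $\kappa>0$ such that

$$\mu(\gamma)=0,\qquad\|\mu(\tilde\gamma)\|\ge\kappa\|\tilde\gamma-\gamma\|\quad\text{for all }\tilde\gamma\in\Gamma. \tag{9}$$

Every $\tilde\gamma\in\Gamma_n$ has $\mu(\tilde\gamma)=0$. Hence $\Gamma_n=\{\gamma\}$.

*Step 4: Asymptotic normality.* The summands of $\bar h$ and their first two derivatives have square-integrable envelopes. So $\bar h$ and its derivative converge uniformly in probability, and $\|\bar h(\gamma)\|=O_{\mathbb P}(M^{-1/2})$. By (9), $\hat\gamma$ is consistent and the derivative $V$ of $\mu$ at $\gamma$ is injective. The first-order condition gives

$$\sqrt M(\hat\gamma-\gamma)=-(V^*V)^{-1}V^*\sqrt M\,\bar h(\gamma)+o_{\mathbb P}(1).$$

The central limit theorem in $\mathbb R^p$ completes the proof. ∎

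### C.2 Proof of Theorem 3.5(c)

Let $\tilde\gamma\in\Gamma_n$, and put $a_e=z_e'(\gamma-\tilde\gamma)/\beta$. The factorial moments of $X$ determine the law of the bounded vector $\lambda$ given $z$. So, almost surely, $(e^{a_e}\Omega_e^{1/\beta})_e$ is an array of the form $(\tilde\xi_i'\tilde P\tilde\xi_j)$. By Lemma 2.3 it satisfies every relation of the identity link.

By (4), $T_a$ therefore preserves the relations of the identity link for almost every $z$. Nonzero relations exist by Theorem 3.2(b), so $a$ is almost surely additive by Lemma 2.2. Assumption 3 gives $\tilde\gamma=\gamma$. ∎

## D Impossibility Results

### D.1 Proof of Theorem 3.3(b)

The law of a binary $X$ given $z$ is determined by the moments $\mathbb E[X^x\mid z]=e^{\gamma'z(x)}\mu_x(z)$, where $\mu_x(z)=\mathbb E[\Omega^x\mid z]$ and $x\in\{0,1\}^D$.

Let $\Sigma$ be the Gram matrix of the functions $\Omega^x$ under the uniform law. It is positive definite by Theorem 3.1 and Lemma 2.1. For $\tilde\gamma\in\Gamma$, put

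$$\Delta_x(z)=\big(e^{(\gamma-\tilde\gamma)'z(x)}-1\big)\mu_x(z),\qquad\chi_z(\eta)=\sum_{x,y}\Omega^x(\Sigma^{-1})_{xy}\Delta_y(z).$$

To the true law of $\eta$ given $z$, add the signed measure with density $\chi_z$ relative to the uniform law. This changes $\mu_x(z)$ by $\Delta_x(z)$. It preserves the total mass, since $\Delta_0=0$.

We have $|\chi_z|\le C^D\|\tilde\gamma-\gamma\|/\lambda_{\min}(\Sigma)$. By (4), the new measure is nonnegative whenever

$$\|\tilde\gamma-\gamma\|\le c^D\lambda_{\min}(\Sigma). \tag{10}$$

Together with $\tilde\gamma$, it reproduces all moments of $X$ given $z$. ∎

### D.2 Proof of Theorem 3.3(c)

Write $\nu=(\nu_w)$ for the conditional laws. For a simple graph $H$ whose nodes are labeled by values of $w$, let $t_H(\nu)$ be the mean of $\Omega^H$ when the traits are drawn independently according to the labels. This quantity is multiplicative over connected components.

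Let $H_1,\ldots,H_s$ list the connected labeled graphs on $2$ to $n$ nodes, up to isomorphism, and put $\mathbf t=(t_{H_1},\ldots,t_{H_s})$. The law of $X$ given $w$ is determined by the numbers $e^{\gamma'z(H_k)}t_{H_k}(\nu)$.

We first show that no nonzero polynomial vanishes at $\mathbf t(\nu)$ for all $\nu$. Such a polynomial is a linear combination of the $t_H$ over non-isomorphic labeled graphs without isolated nodes. Place these graphs on a common node set, and symmetrize within each label. We obtain a nonzero multilinear $Q$ such that $Q(\Omega)$ is symmetric within labels and has mean zero for every $\nu$. By polarization, $Q(\Omega)\equiv0$. This contradicts Theorem 3.1.

Next consider the affine space of tuples of signed measures with bounded densities and unit mass. Its image under $\mathbf t$ is Zariski dense in $\mathbb R^s$, by the previous paragraph and weak continuity. On each finite-dimensional affine subspace, $\mathbf t$ is polynomial, so the Zariski closure of its image is irreducible. A closure of maximal dimension contains all the others, and hence equals $\mathbb R^s$.

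It follows that there are bounded directions $\chi_1,\ldots,\chi_s$ of mass zero such that the Jacobian $\mathcal J(\nu)=\det[\partial_{\chi_l}t_{H_k}(\nu)]$ is nonzero at some point $\nu^1$ of this affine space.

The function $\mathcal J$ is continuous in total variation and polynomial along lines. For $\nu\in\mathcal N$ and all small $\epsilon>0$, the point $(1-\epsilon)\nu+\epsilon\nu^1$ therefore lies in $\mathcal N$ and has $\mathcal J\ne0$. So $\{\mathcal J\ne0\}$ is open and dense in $\mathcal N$.

For $\nu$ in this set and $\tilde\gamma$ near $\gamma$, the inverse function theorem gives $\tilde\nu\in\mathcal N$ with $t_{H_k}(\tilde\nu)=e^{(\gamma-\tilde\gamma)'z(H_k)}t_{H_k}(\nu)$ for all $k$. ∎

### D.3 Proof of Theorem 3.5(b)

Fix a unit vector $v$ and a bounded function $\chi(\eta,z)$ with $\mathbb E[\chi\mid z]=0$. Consider the submodel with coefficient $\gamma+sv$, in which the law of $\eta$ given $z$ is multiplied by $1+s\chi$. The law of $(X,z,\eta)$ is differentiable in quadratic mean at $s=0$.

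Marginalization preserves this property and replaces the score by its conditional expectation (van der Vaart, 1998, Section 25.5.2). The score of $(X,z)$ is thus

$$S_\chi=S+\mathbb E[\chi\mid X,z],\qquad S=\mathbb E\Big[\sum_ev'z_e(X_e-\lambda_e)\,\Big|\,X,z\Big].$$

The functions $\mathbb E[\chi\mid X,z]$ are dense in $\{h(X,z)\in L^2:\mathbb E[h\mid z]=0\}$. Indeed, an $h$ in this space that is orthogonal to all of them has $\mathbb E[h\mid z,\eta]=0$ almost surely. It then vanishes by (4) and Lemma 2.1.

Since $S$ lies in this space, for any $\delta>0$ we can choose $\chi$ with $\mathbb E[S_\chi^2]\le\delta^2$. Take $s=2L/\sqrt M$. For large $M$, this alternative lies in the neighborhood specified in the theorem.

The squared $L^2$ distance between the root densities at $0$ and $s$ is at most $(L^2\delta^2+o(1))/M$. So the two laws of the sample are within $L\delta+o(1)$ in total variation. The two coefficients are $2L/\sqrt M$ apart. Under one of the two laws, any estimator therefore errs by at least $L/\sqrt M$ with probability at least $(1-L\delta)/2-o(1)$. Let $\delta\to0$. ∎

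## E The Size of the Identified Set

We prove Theorem 3.4.

### E.1 The upper bound

Let $\delta=\lfloor e^{c_1n}\rfloor$, where $0<c_1<(\log2)/(2K)$. Since $f$ is analytic on $J$, Bernstein's approximation theorem gives a polynomial $g$ of degree at most $\delta$ with $\sup_J|f-g|\le Ce^{-c\delta}$.

For large $n$, (6) holds with $m=1$. Lemma B.2 gives a multilinear relation $Q=\sum_xc_xy^x$ for the link $g$, which we scale so that $\max_x|c_x|=1$. For the link $f$, it satisfies

$$|Q(\Omega)|\le C^De^{-c\delta}\qquad\text{for all }\eta\text{ and }P.$$

Let $\tilde\gamma\in\Gamma_n$ and $r=\gamma-\tilde\gamma\neq0$. Put $\mu_x=\mathbb E[\Omega^x]\ge c^D$, which does not depend on $z$. Under the alternative, $\Omega^x$ has conditional mean $e^{rz(x)}\mu_x$. Averaging $Q(\Omega)$ under the alternative gives

$$\Big|\sum_xc_x\mu_xe^{rz(x)}\Big|\le C^De^{-c\delta}\qquad\text{for all }z\in\{0,1\}^D.$$

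The matrix $(e^{rz(x)})_{z,x}$ is the $D$th tensor power of $\begin{pmatrix}1&1\\1&e^r\end{pmatrix}$. Its inverse has $\ell^\infty$ operator norm at most $(C/|r|)^D$. Hence $1\le(C/|r|)^De^{-c\delta}$, that is, $|r|\le C\exp(-c\delta/D)$. This proves the upper bound.

### E.2 The lower bound

By (10), it suffices to show that $\lambda_{\min}(\Sigma)\ge\exp(-e^{Cn})$. We need a quantitative version of (5). Let $b$ be as in (7), and for $1\le j\le n$ let

$$I_j=\{u:\ 1+2j/n\le1/u\le1+(2j+1)/n\}.$$

These are subintervals of $(0,1)$ of length at least $c/n$.

**Lemma E.1.** *Suppose $\beta$ is not an integer, $r<n$, and $u_j\in I_j$ for $j\le r$. Let*

$$F(t)=\sum_{S\subset\{1,\ldots,r\}}c_S\prod_{j\in S}(1+bu_jt)^\beta.$$

*Then $\sup_{I_{r+1}}|F|\ge\exp(-e^{Cn})\max_S|c_S|$.*

*Proof.* Assume $\max_S|c_S|=1$. Let $\epsilon=\sup_{I_{r+1}}|F|$, and let $t_0$ be the midpoint of $I_{r+1}$. The branch points $t_j=-1/(bu_j)$ are real and bounded, and they lie on one side of $[-1,1]$. They are at distance at least $1/n$ from each other and from $[-1,1]$.

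For each $T\subset\{1,\ldots,r\}$, we define a loop from $t_0$. It travels at height $1/n$ past all the branch points, and returns along the real axis. On the way back it avoids each $t_j$ by a semicircle of radius $1/(3n)$, passing below if $j\in T$ and above otherwise. The loop has length at most $C$, and it winds once around exactly the points indexed by $T$.

Analytic continuation of $F$ along this loop gives the value

$$F_T=\sum_Sc_S\,\varpi^{|S\cap T|}\prod_{j\in S}(1+bu_jt_0)^\beta,\qquad\varpi=e^{\pm2\pi\sqrt{-1}\,\beta}\ne1,$$

where the sign depends only on that of $b$. The matrix $(\varpi^{|S\cap T|})$ is the $r$th tensor power of the invertible matrix $\begin{pmatrix}1&1\\1&\varpi\end{pmatrix}$. Each product in the sum is at least $c^n$. Therefore

$$\max_T|F_T|\ge c^n. \tag{11}$$

We now bound $F_T$ from above. Let $\varrho=c/n$ with $c$ small. On the discs of radius $4\varrho$ centered along the loop, the continuation of $F$ is analytic and bounded by $B=(Cn^{|\beta|})^n$.

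Since $|F|\le\epsilon$ on $[t_0-\varrho,t_0+\varrho]$, the two-constants theorem gives $|F|/B\le(\epsilon/B)^{c}$ on the disc of radius $\varrho$ about $t_0$. By Hadamard's three-circles theorem, a bound $|F|/B\le\tau$ on a disc of radius $\varrho$ gives $|F|/B\le\sqrt\tau$ on the concentric disc of radius $2\varrho$. We can thus move the center a distance $\varrho$ along the loop at the price of one square root. At most $Cn$ steps complete the loop, so

$$|F_T|\le B(\epsilon/B)^{\exp(-Cn)}.$$

Combining this with (11) and $\log B\le Cn\log n$ gives the claim. ∎

Now let $Q$ be any multilinear polynomial whose largest coefficient has modulus one. Restrict $\eta$ as in (7). This rescales the coefficients by factors between $c^D$ and $C^D$.

Apply Lemma E.1 to the variable $u_n$, with the other variables fixed in their intervals. The coefficients $c_S$ are multilinear polynomials in the edges of the first $n-1$ nodes. Apply the lemma to them in the variable $u_{n-1}$, and continue in this way. The $n-1$ losses multiply, so after enlarging $C$,

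$$\sup_\eta|Q(\Omega)|\ge\kappa:=\exp(-e^{Cn}).$$

The function $\eta\mapsto Q(\Omega)$ is $C^D$-Lipschitz in the maximum norm, and $\eta$ ranges over a product of $n$ copies of a $K$-dimensional polytope. Hence $|Q(\Omega)|\ge\kappa/2$ on a set of uniform measure at least $(c^D\kappa)^{nK}$. The coefficient vector of $Q$ has squared norm at most $2^D$. It follows that

$$\lambda_{\min}(\Sigma)\ge2^{-D}(\kappa/2)^2(c^D\kappa)^{nK}\ge\exp(-e^{C'n})$$

for a constant $C'$. This proves the lower bound. ∎
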